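# Delay-Independent Step Sizes for a Distributed Optimization Scheme: A Lyapunov Analysis and Its Converse

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the constant-step distributed gradient scheme when the local costs have $L$-Lipschitz gradients and only their average is $\mu$-strongly convex. Kvaternik and Pavel proved its practical stability for synchronous agents. We allow total asynchrony, with unbounded delays, reordered messages and arbitrary initial messages. To every irreducible, doubly stochastic weight matrix with positive diagonal we attach explicit numbers $\Gamma$ and $\Theta$. If the step size $\alpha$ is below $\mu/(L^2\Gamma+\mu L\Theta)$, every agent approaches an $O(\alpha)$ neighbourhood of the optimum, geometrically in the number of asynchronous rounds. Conversely, on every such network, for sufficiently large $L/\mu$ and in a dimension depending on the network, each $\alpha\ge 2\cdot10^5\mu/(L^2\Gamma)$ admits costs and a periodic schedule with no ultimate bound. For ill-conditioned problems of unrestricted dimension, this determines the critical step size up to a universal factor. The spectral gap does not determine it.**

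## I. INTRODUCTION

In the scheme of Nedić and Ozdaglar [1], each of $m$ agents averages its estimate with those of its neighbours and takes a gradient step on a private cost. Kvaternik and Pavel [2, Theorem 3.1] constructed a Lyapunov function for this scheme without assuming that the private costs are convex. For a strongly convex collective cost, symmetric weights and synchronous updates, they obtained an ultimate error of order $\sqrt\alpha$, where $\alpha$ is the step size. They left asynchronous operation open.

The synchronous theory has since been sharpened. An $O(\alpha)$ error was proved by Yuan, Ling and Yin [3] for convex local costs, and by Choi and Kim [4] without local convexity; see also [5]. For strongly convex local costs, [6] and [7] give finer descriptions of the limit point.

Less is known under total asynchrony [8], where no bound on the delays is available. The closest work is that of Wu, Liu, Magnússon and Johansson [9]. They prove convergence for $\alpha<2\min_iP_{ii}/L_i$, where $P_{ii}$ is a self-weight and $L_i$ a local Lipschitz constant, provided that *every* local cost is strongly convex. For convex local costs they require bounded delays. The asynchronous methods of [10] and [11] admit nonconvex costs, but their step sizes decrease with a bound on the delays.

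In this paper we keep the cost assumptions of [2] and ask how large a step size is safe for all schedules. The weight matrix $P$ is assumed irreducible and doubly stochastic, with positive diagonal. The answer is governed by

$$\Gamma=\frac3m\sum_{i,j}|G_{ij}|+\frac1{2m}\sum_i\frac1{P_{ii}},$$

where $G$ is the group inverse of $I-P$.

Theorem 3.1 gives a Lyapunov functional, a geometric rate per round, and an $O(\alpha)$ ultimate bound for each agent. Its step-size limit is asymptotic to $\mu/(L^2\Gamma)$ as $L/\mu\to\infty$. Theorem 3.2 shows that on every network this limit is optimal up to a universal factor, once $L/\mu$ is large enough. The counterexamples use a high dimension, out-of-order messages and specially chosen initial messages. In this regime the critical step size has order $\mu/(L^2\log m)$ on bounded-degree expanders with self-weights at least $1/2$, and order $\mu/(L^2m)$ under uniform averaging. On both networks, synchronous agents can use a step size of order $\mu/L^2$.

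Several of our tools are borrowed. Nested product sets are the classical device for asynchronous iterations [8]. Correcting a Lyapunov function by the solution of a Poisson equation is standard in stochastic approximation [12]. Replaying stored iterates to defeat convergence goes back to Chazan and Miranker [13], and the link between mixing and hitting times of large sets comes from [14], [15]. We also use the extension theorem of Wells [16].

Section II states the model, Section III contains the results and their proofs, and Section IV concludes.

### A. General Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The all-ones vector is $\mathbf 1$, and $\phi=\frac1m\mathbf 1\mathbf 1^T$. For $f\in\mathbb R^m$ we write $\bar f=\frac1m\sum_if_i$. The entrywise product is $\odot$, the imaginary unit is $\mathrm i$, and $t_+=\max\{t,0\}$.

## II. PROBLEM SETTING

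The agents seek the minimizer $y^*$ of $J=\frac1m\sum_{i=1}^mJ_i$ on $\mathbb R^n$.

*A2.1:* (a): Each $J_i$ is differentiable, and $\nabla J_i$ is $L$-Lipschitz.

(b): $J$ is strongly convex with constant $\mu>0$. $\diamondsuit$

*A2.2:* We have $m\ge2$, and $P\in\mathbb R^{m\times m}$ is doubly stochastic and irreducible, with $P_{ii}>0$ for all $i$. $\diamondsuit$

Assumption A2.1 is that of [2], normalized by $m$. In A2.2 we drop the symmetry required in [2] and, as in [9], require positive self-weights.

Agent $i$ updates at the times $k\in K_i\subset\{0,1,\dots\}$ according to

$$x_i[k+1]=\sum_jP_{ij}\,x_j\big[t_{ij}[k]\big]-\alpha\nabla J_i(x_i[k]), \tag{1}$$

and otherwise keeps its estimate. The sets $K_i$ and the integer time stamps $t_{ij}[k]$, defined when $P_{ij}>0$, form the *schedule*.

*A2.3:* Each $K_i$ is infinite, $t_{ij}[k]\le k$, $t_{ii}[k]=k$, and $t_{ij}[k]\to\infty$ as $k\to\infty$ in $K_i$. $\diamondsuit$

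The *initial data* are the vectors $x_j[0]$ and the finitely many messages $x_j[t]$ with $t<0$ that are ever read. They are arbitrary.

Call $x_j[t]$ *live* at time $k\ge t$ if $t=k$ or if it is read by an update at time $k$ or later. Put $k_0=0$. Let $k_{N+1}$ be the first time after $k_N$ at which every live value is the result of an update made at time $k_N$ or later. These times are finite by A2.3. The number of completed *rounds* is $N(k)=\max\{N:k_N\le k\}$.

For synchronous agents $N(k)=k$. If every agent updates in each window of $B$ steps and delays are at most $D$, then $N(k)\ge\lfloor k/(B+D)\rfloor$.

For comparison we recall the synchronous result of [4], also stated in [5]. Under A2.1 and A2.2, with $P$ symmetric, all synchronous trajectories are bounded if

$$\alpha<\frac{\mu\,(1-\|P-\phi\|)}{L(L+2\mu)}. \tag{2}$$

## III. MAIN RESULT

Delayed averaging does not preserve the mean of the estimates, so the mean and deviation variables of [2] are of little use here. We instead confine each agent to its own convex set.

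Let $G=(I-P+\phi)^{-1}-\phi$, so that

$$(I-P)G=G(I-P)=I-\phi,\qquad \phi G=0. \tag{3}$$

Define

$$\tau_i=\sum_j|G_{ij}|,\quad \gamma_i=3\tau_i+\frac1{2P_{ii}},\quad \Gamma=\bar\gamma,\quad \Theta=2\max_i\max\Big\{\gamma_i,\;3\sum_j|G_{ji}|\Big\}.$$

The vector field $u_i=\sum_jG_{ij}\nabla J_j$ is $L\tau_i$-Lipschitz. By (3), it solves the Poisson equation

$$\sum_jP_{ij}u_j+\nabla J_i=u_i+\nabla J. \tag{4}$$

We set $w_i=u_i(y^*)$, $W_1=\frac1m\sum_i\|w_i\|$ and $W_\infty=\max_i\|w_i\|$.

Translate coordinates so that $y^*=0$, and suppose that $\varepsilon\triangleq\alpha L\Theta<1$. For $r\ge0$, let $\ell(r)\in\mathbb R^m$ solve

$$\ell_i=\alpha L\gamma_ir+\alpha\|w_i\|+2\alpha L\sum_j|G_{ij}|\ell_j. \tag{5}$$

The matrix with entries $2\alpha L|G_{ij}|$ has row and column sums at most $\varepsilon/3$. Hence $\ell(r)$ is unique, nonnegative and affine in $r$. For unit vectors $v$, put

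$$\rho_i(r)=r+\alpha L\,[G\ell(r)]_i,\qquad h_i(v,r)=\rho_i(r)-\alpha v^Tu_i(rv),$$

and define

$$\Omega_i(r)=\{x\in\mathbb R^n:\ v^Tx\le h_i(v,r)\text{ for all unit }v\}.$$

The first lemma shows that these sets are nested and close to balls.

*Lemma 3.1:* Suppose that A2.1 and A2.2 hold and $\varepsilon<1$. For all unit $v$ and $0\le r'\le r$,

$$|h_i(v,r)-h_i(v,r')-(r-r')|\le\tfrac\varepsilon3(r-r'). \tag{6}$$

The set $\Omega_i(r)$ lies between the closed balls with centre $-\alpha w_i$ and radii $r\pm\frac\varepsilon3(r+\alpha W_\infty)$, a ball of negative radius being empty. Moreover,

$$\bar\ell(r)\le\frac{\alpha L\Gamma r+\alpha W_1}{1-\varepsilon}. \tag{7}$$

*Proof:* We have $\alpha L\gamma_i\le\varepsilon/2$ and $\alpha L\tau_i\le\varepsilon/6$. By (5), $\|d\ell/dr\|_\infty\le\frac34\varepsilon$ and $\|\ell(0)\|_\infty\le\frac32\alpha W_\infty$. Therefore

$$|d\rho_i/dr-1|\le\varepsilon/8,\qquad |\rho_i(0)|\le\tfrac\varepsilon4\alpha W_\infty.$$

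Since $\alpha u_i$ is $(\varepsilon/6)$-Lipschitz, (6) follows. Taking $r'=0$ gives

$$|h_i(v,r)+\alpha v^Tw_i-r|\le\tfrac\varepsilon3(r+\alpha W_\infty),$$

which proves both inclusions. Averaging (5) over $i$ and using the column sums gives (7). ■

The gradient in (1) is evaluated at $x_i$, whereas $h_i$ involves the point $rv$. The next lemma shows that $x_i$ can be far from $rv$ only if the constraint in direction $v$ has slack.

*Lemma 3.2:* Let $v$ be a unit vector, $\rho\in\mathbb R$ and $a\ge0$. Suppose that $q\in\mathbb R^n$ satisfies $v'^Tq\le\rho+a\|v'-v\|$ for all unit $v'$. Then $s\triangleq\rho-v^Tq\ge0$, and

$$\|q-\rho v\|\le2a+\sqrt{2\rho_+s}.$$

*Proof:* Taking $v'=v$ gives $s\ge0$. Write $q=tv'$ with $t\ge0$ and $\|v'\|=1$, and let $d=\|q-\rho v\|$. Then $t-\rho\le a\|v'-v\|$. If $\rho\le0$, we get $d\le t-\rho\le2a$.

If $\rho>0$, then

$$d^2=(t-\rho)^2+t\rho\|v'-v\|^2\ge\tfrac14(t+\rho)^2\|v'-v\|^2,$$

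which is the Dunkl–Williams inequality [18]. Thus $t^2-\rho^2\le2ad$, and

$$d^2=t^2-\rho^2+2\rho s\le2ad+2\rho s.$$

Solving for $d$ proves the claim. ■

*Theorem 3.1:* Suppose that A2.1–A2.3 hold and

$$0<\alpha<\bar\alpha\triangleq\frac{\mu}{L^2\Gamma+\mu L\Theta}. \tag{8}$$

Let $\delta=1-\alpha/\bar\alpha$ and $r^*=\alpha LW_1/(\mu\delta)$. Define

$$V_i(x)=\min\{t\ge0:\ x\in\Omega_i(r^*+t)\},$$

and let $V[k]$ be the maximum of $V_j(x_j[t])$ over the values live at time $k$. Then $V[k]$ is nonincreasing, and

$$V[k_{N+1}]\le(1-\alpha\mu\delta)\,V[k_N]. \tag{9}$$

If the initial data lie within distance $R$ of $y^*$, then for all $i$ and $k$,

$$\|x_i[k]-y^*+\alpha w_i\|\le(2R+3\alpha W_\infty)(1-\alpha\mu\delta)^{N(k)}+r^*+\tfrac{\alpha L\Theta}3\,(r^*+\alpha W_\infty). \tag{10}$$

*Proof:* Condition (8) gives $\varepsilon<1$ and $0<\alpha\mu\delta<1$. By Lemma 3.1, each $V_i$ is well defined.

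*(a): One update.* Let $r\ge r^*$, let $x_j\in\Omega_j(r)$ whenever $P_{ij}>0$, and put $x^+=\sum_jP_{ij}x_j-\alpha\nabla J_i(x_i)$. Fix a unit vector $v$, and let $s=h_i(v,r)-v^Tx_i$.

Lemma 3.2 applies to $q=x_i+\alpha u_i(rv)$, with $\rho=\rho_i(r)$ and $a=\alpha L\tau_ir$. Since $\|u_i(rv)\|\le\|w_i\|+L\tau_ir$, it yields

$$\|x_i-rv\|\le3\alpha L\tau_ir+\alpha\|w_i\|+|\rho-r|+\sqrt{2\rho_+s}.$$

Maximizing over $s$ and using $\alpha L\le2P_{ii}$, we also have

$$\alpha L\sqrt{2\rho_+s}-P_{ii}s\le\frac{\alpha^2L^2\rho_+}{2P_{ii}}\le\alpha L\Big(\frac{\alpha Lr}{2P_{ii}}+|\rho-r|\Big).$$

As $|\rho-r|\le\alpha L\sum_j|G_{ij}|\ell_j$, these two bounds and (5) give

$$\alpha L\|x_i-rv\|-P_{ii}s\le\alpha L\ell_i. \tag{11}$$

By (3), $\sum_jP_{ij}\rho_j+\alpha L\ell_i=\rho_i+\alpha L\bar\ell$. Combining this with (11), (4), strong convexity and (7), we obtain

$$\begin{aligned}
v^Tx^+&\le\sum_jP_{ij}h_j(v,r)-P_{ii}s-\alpha v^T\nabla J_i(rv)+\alpha L\|x_i-rv\|\\
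&\le h_i(v,r)-\alpha v^T\nabla J(rv)+\alpha L\bar\ell\\
&\le h_i(v,r)-\alpha\mu r+\alpha L\,\frac{\alpha L\Gamma r+\alpha W_1}{1-\varepsilon}\\
&=h_i(v,r)-\frac{\alpha\mu\delta}{1-\varepsilon}(r-r^*).
\end{aligned}$$

By (6), the last expression is at most $h_i(v,r')$, where $r'=r-\alpha\mu\delta(r-r^*)$. Since $v$ was arbitrary,

$$V_i(x^+)\le(1-\alpha\mu\delta)\max_{j:P_{ij}>0}V_j(x_j). \tag{12}$$

*(b): The schedule.* A value live at time $k+1$ either equals a value of the same agent live at time $k$, or is computed from values live at time $k$. Hence $V[k+1]\le V[k]$ by (12). Every value live at time $k_{N+1}$ was computed at some time $k\ge k_N$, so (12) also gives (9).

The inner ball of Lemma 3.1 gives $V[0]\le\frac32R+2\alpha W_\infty$. The outer ball, with $r=r^*+V[k]$, then gives (10). ■

*Remark 3.1:* Estimate (10) gives global practical stability with an $O(\alpha)$ error for each agent, and the ultimate bound does not depend on the schedule. If $\nabla J_i(y^*)=0$ for all $i$, every agent converges to $y^*$ itself. $\diamondsuit$

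*Remark 3.2:* The limit of the right-hand side of (10) is $\alpha LW_1/\mu+O(\alpha^2)$. For $L>\mu$, its leading term is optimal within a factor $2L/(L-\mu)$, even without delays.

To see this, let $n=1$, take $c\in\mathbb R^m$ with $\bar c=0$, and put $w=Gc$ and $s_i=\operatorname{sign}w_i$. Let

$$J_i(y)=c_iy+\tfrac12a_iy^2,\qquad a_i=\mu+\tfrac{L-\mu}2(s_i-\bar s).$$

By (12) and Brouwer's theorem there is an equilibrium $x$, and $x=O(\alpha)$ by (10). The equilibrium equations give $x=\bar x\mathbf 1-\alpha w+O(\alpha^2)$ and $\sum_ia_ix_i=0$. Hence $x_i+\alpha w_i=\alpha\frac{L-\mu}{2\mu}W_1+O(\alpha^2)$. $\diamondsuit$

We turn to the converse. The plan is to store finitely many messages near a sphere, and to have the agents reproduce them indefinitely. Averaging pulls the messages inward. We compensate by having each agent evaluate its gradient where its own cost pushes outward. The following combinatorial object records both effects.

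A *labelling rule* consists of a finite set of states. Each state $a$ carries an agent $i(a)$ and a label $\sigma_a\in\mathbb R^m$ with $\mathbf 1^T\sigma_a=0$. For each $j$ with $P_{i(a)j}>0$, it has a successor $aj$ with $i(aj)=j$. We require the Markov chain that moves from $a$ to $aj$ with probability $P_{i(a)j}$ to be irreducible, and denote its stationary law by $\nu$. Under $\nu$, the agent $i(a)$ is uniformly distributed.

A pair $e=(a,j)$ is a *switch* if $\sigma_{aj}\ne\sigma_a$. We require $p_e\triangleq P_{i(a)j}\le\frac12$ for every switch, and put $\theta_e=\max\{\|\sigma_a\|_\infty,\|\sigma_{aj}\|_\infty\}$. The *gain* and *cost* of the rule are

$$E=\sum_a\nu_a\,g_a,\qquad \Sigma=\sum_{\text{switches }e=(a,j)}\nu_a\,p_e\theta_e^2,$$

where $g_a=[\sigma_{ai}]_i$ with $i=i(a)$. Note that $g_a$ is read from the label that would follow a self-loop.

*Lemma 3.3:* Under A2.2 there is a labelling rule with $E\ge\Gamma/27$ and $\Sigma\le56E$.

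*Proof:* Let $(i_t)$ be the Markov chain with transition matrix $P$. Call a step $i\to j$ *heavy* if $i\ne j$ and $P_{ij}>\frac12$. Put

$$\mathcal I=\{i:P_{ii}\le\tfrac12\},\qquad Q=\frac1m\sum_{i\in\mathcal I}\frac1{P_{ii}}.$$

By double stochasticity, both ends of a heavy step lie in $\mathcal I$, and each agent has at most one incoming and one outgoing heavy step. We construct two rules, restricting each to a closed communicating class.

*(a): The self-loop rule.* A self-loop at $i\in\mathcal I$ assigns the label with $i$th entry $1/P_{ii}$ and all other entries $-1/((m-1)P_{ii})$. A heavy step keeps the label. Every other step assigns the zero label.

The label is always zero outside $\mathcal I$, so every switch has probability at most $\frac12$. The gain is $Q$. The label of $i$ is assigned with frequency $P_{ii}/m$, and each assignment takes part in at most two switches. The cost is therefore at most $2Q$.

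*(b): Exit times.* Let $D_C(i)$ be the expected time for the chain started at $i$ to leave the set $C$, with $D_C(i)=0$ for $i\notin C$. Put

$$H_i=\max_{|C|\le m/2}D_C(i),$$

and let $C_i\ni i$ attain the maximum. Then $1\le H_i\le1+\sum_jP_{ij}H_j$.

Fix $i$, let $s$ be the sign pattern of the $i$th row of $G$, and let $f=Gs$. Then $f_i=\tau_i$, $\bar f=0$ and $\|(I-P)f\|_\infty\le2$. Let $M$ be a median of the entries of $f$. Optional stopping at the exit from $\{f>M\}$ or $\{f<M\}$ gives $|f_j-M|\le2H_j$ for all $j$. Averaging gives $|M|\le2\bar H$, so $\tau_i\le2H_i+2\bar H$. Consequently,

$$\Gamma\le12\bar H+1+\tfrac12Q\le13\bar H+\tfrac12Q. \tag{13}$$

*(c): The exit rule.* This rule runs in cycles. In a cycle starting at $i_0$, write $C=C_{i_0}$ and $H=H_{i_0}$. Throughout the cycle, the label has entries $H$ on $C$ and $-H|C|/(m-|C|)$ elsewhere. Its maximum norm is $H$.

Let $S$ be the first time at which $i_S\notin C$ or $H_{i_S}>2H$. Let $S+T$ be the first time $t\ge S$ at which the step $i_{t-1}\to i_t$ is not heavy. The next cycle starts at time $S+T$, and we write $H'=H_{i_{S+T}}$. Both $S$ and $T$ have exponential tails. A state records $i_t$, $i_0$ and whether $t<S$.

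Only the last step of a cycle can be a switch. It is not heavy, and if it is a self-loop then it follows a heavy step. Its probability is therefore at most $\frac12$.

For a cycle variable $U$, let $\mathbb M[U]$ be its expectation over a stationary cycle, divided by the mean cycle length. Averages under $\nu$ are obtained by applying $\mathbb M$ to sums over a cycle. Put

$$X=\mathbb M[H^2]=\mathbb M[H'^2],\qquad Y=\mathbb M[HS],\qquad Z=\mathbb M[T^2].$$

At times $t<S$ we have $g_a=H\ge H_{i_t}/2$. At later times in the cycle a self-loop would start a new cycle, so $g_a=H_{i_t}$. Hence

$$E\ge\max\{Y,\bar H/2\},\qquad\Sigma\le2X. \tag{14}$$

Optional stopping gives

$$H=\mathbb E[S+D_C(i_S)\mid i_0],\qquad H_{i_S}\le\mathbb E[T+H'\mid i_0,\dots,i_S].$$

Also $H\,D_C(i_S)\le\frac12H_{i_S}^2$, because either $D_C(i_S)=0$, or $H<H_{i_S}/2$ and $D_C(i_S)\le H_{i_S}$. By the inequalities of Jensen and Minkowski,

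$$X\le Y+\tfrac12(\sqrt X+\sqrt Z)^2\le Y+\tfrac34X+\tfrac32Z. \tag{15}$$

To bound $Z$, let $R_i$ be the expected number of steps from $i$ up to and including the first step that is not heavy. For $S\le t<S+T$ we have $i_t\in\mathcal I$, and the remaining time $S+T-t$ has conditional mean $R_{i_t}$. These remaining times sum to at least $T^2/2$. Thus $Z\le\frac2m\sum_{i\in\mathcal I}R_i$.

If $i\to j$ is heavy, then $R_i=1+P_{ij}R_j$, and so

$$R_i=R_i^2-P_{ij}R_iR_j\ge\tfrac12(1+P_{ii})R_i^2-\tfrac12R_j^2.$$

If no heavy step leaves $i$, then $R_i=1\ge\frac12(1+P_{ii})R_i^2$. Summing over $\mathcal I$ gives $\sum_{\mathcal I}R_i\ge\frac12\sum_{\mathcal I}P_{ii}R_i^2$. The Cauchy–Schwarz inequality then gives $\sum_{\mathcal I}R_i\le2mQ$. Hence $Z\le4Q$, and (14) and (15) yield

$$\Sigma\le8Y+12Z\le8E+48Q.$$

*(d): Choice of rule.* Let $E$ be the gain of the exit rule. By (13) and (14), $\Gamma\le26E+Q/2$. If $Q\le E$, the exit rule has the required properties. Otherwise the self-loop rule has them. ■

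To turn a labelling rule into costs, we use the following theorem of Wells [16], in the form given in [17, Theorem 3.4].

*Lemma 3.4:* Let $A\subset\mathbb R^n$, $f:A\to\mathbb R$, $g:A\to\mathbb R^n$ and $K>0$. Suppose that for all $y,y'\in A$,

$$\Big|f(y)-f(y')-\tfrac12\langle g(y)+g(y'),y-y'\rangle\Big|+\frac{\|g(y)-g(y')\|^2}{4K}\le\frac K4\|y-y'\|^2. \tag{16}$$

Then some $F:\mathbb R^n\to\mathbb R$ with $K$-Lipschitz gradient satisfies $F=f$ and $\nabla F=g$ on $A$.

*Theorem 3.2:* Suppose that A2.2 holds. There are $n$ and $\kappa_0$, depending only on $P$, with the following property. If $L/\mu\ge\kappa_0$ and

$$\alpha\ge2\cdot10^5\,\frac{\mu}{L^2\Gamma}, \tag{17}$$

then there are costs on $\mathbb R^n$ satisfying A2.1, with $y^*=0$ and $\nabla J_i(0)=0$ for all $i$, and a periodic schedule with bounded delays satisfying A2.3, for which (1) has no ultimate bound. More precisely, for every $R$ some initial data give $\limsup_k\|x_i[k]\|\ge R$ for all $i$.

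*Proof:* Fix the rule of Lemma 3.3, and let $\mathcal E$ be its set of switches. Define $\eta>0$ by

$$\alpha\mu=28E\eta^2.$$

Then (17) and $E\ge\Gamma/27$ give $\alpha L\ge451\eta$.

The construction below works for $\eta\le\eta_0$, where $\eta_0$ and all implied constants depend only on $P$. Take $\kappa_0=\max\{1,3/(28E\eta_0^2)\}$. If $\eta>\eta_0$, then $\alpha L>3$, and the synchronous iteration with $J_i(y)=\frac L2\|y\|^2$ diverges from any nonzero consensus state. We may therefore assume that $\eta$ is small.

*(a): Placing the states on a sphere.* For each switch $e$, choose an even integer $M_e$ such that

$$\beta_e\triangleq\pi/M_e=\eta\theta_e(1+O(\eta)).$$

Extend each state $a$ to $b=(a,s,c)$, with signs $s_e\in\{\pm1\}$ and counters $c_e\in\mathbb Z/2M_e\mathbb Z$ for $e\in\mathcal E$. The state $b$ inherits the agent and label of $a$. Its successor $bj$ is obtained as follows:

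1. If $e=(a,j)$ is a switch, add $s_e$ to $c_e$.
2. Reverse the signs of all switches leaving $a$.
3. Replace $a$ by $aj$.

The pairs $(a,s)$ form a finite Markov chain that does not depend on $\eta$. Restrict it to a closed communicating class, with transition matrix $\hat P$ and stationary law $\hat\nu$. The $a$-marginal of $\hat\nu$ is $\nu$. Let $\mathcal B$ be the finite set of states reachable from one fixed $(a,s,0)$ with $(a,s)$ in this class.

Assign to $b$ the angles $\psi_e(b)=\beta_e(c_e+s_ep_e/2)$, modulo $2\pi$. In the step from $b$ to $bj$, the angle of a switch $e$ leaving $a$ changes by

$$s_e\beta_e\big(1_{\{e=(a,j)\}}-p_e\big),$$

and the other angles do not change. For $\omega\in\{\pm1\}^{\mathcal E}$, the increment of $\omega^T\psi$ therefore depends only on $(a,s,j)$ and is $O(\eta)$. When $j$ has law $P_{i(a)\cdot}$, this increment has mean zero and variance

$$v_\omega(a,s)\le\sum_{e\text{ leaving }a}p_e\beta_e^2. \tag{18}$$

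We work in the space of complex vectors indexed by $\omega$, with real inner product

$$\langle z,z'\rangle=2^{-|\mathcal E|}\operatorname{Re}\sum_\omega z_\omega\overline{z'_\omega}.$$

This is a Euclidean space of dimension $n=2^{|\mathcal E|+1}$. The unit vectors $\Psi_b=(\exp(\mathrm i\,\omega^T\psi(b)))_\omega$ satisfy

$$\langle\Psi_b,\Psi_{b'}\rangle=\prod_e\cos\big(\psi_e(b)-\psi_e(b')\big).$$

If one angle difference lies at distance $t$ from $\pi\mathbb Z$, it follows that $\|\Psi_b-\Psi_{b'}\|\ge2\sin(t/2)$. Each such distance is either zero or at least $p_e\beta_e$. If all are zero, then $\Psi_b=\pm\Psi_{b'}$. Distinct points are thus at least a constant multiple of $\eta$ apart.

Now suppose that $\sigma_b\ne\sigma_{b'}$, with $\|\sigma_b\|_\infty\ge\|\sigma_{b'}\|_\infty$. Consider the sum of the counters of the switches that enter or leave the label $\sigma_b$. It changes parity exactly when that label is entered or left, so its parity differs at $b$ and $b'$. Hence $c_e-c'_e$ is odd for some $e$ with $\theta_e\ge\|\sigma_b\|_\infty$. Since $M_e$ is even and $p_e\le\frac12$, the corresponding distance $t$ is at least $\beta_e/2$. We conclude that

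$$\|\Psi_b-\Psi_{b'}\|\ge\big(\tfrac12-o(1)\big)\,\eta\max\{\|\sigma_b\|_\infty,\|\sigma_{b'}\|_\infty\}\quad\text{if }\sigma_b\ne\sigma_{b'}. \tag{19}$$

*(b): A self-reproducing family.* We seek a complex vector $\Lambda$ and points $z_b=\Psi_b+O(\eta^2)$ such that, with $i=i(b)$,

$$z_b=\sum_jP_{ij}z_{bj}-\alpha\mu z_{bi}+[\sigma_{bi}]_i\,\Lambda\odot\Psi_{bi}\qquad\text{for all }b\in\mathcal B. \tag{20}$$

Substitute $[z_b]_\omega=(1+\xi_\omega(a,s))[\Psi_b]_\omega$, and impose $\hat\nu^T\xi_\omega=0$. Divide coordinate $\omega$ of (20) by $[\Psi_b]_\omega$. Since the phase increments have mean zero, we obtain the linear system

$$\big(I-\hat P+O(\eta)\big)\xi_\omega-\Lambda_\omega\big(g+O(\eta)\big)=-\alpha\mu\mathbf 1-\tfrac12v_\omega+O(\eta^3), \tag{21}$$

indexed by $(a,s)$, where $g(a,s)=g_a$.

The map $(\xi,\lambda)\mapsto(I-\hat P)\xi-\lambda g$ is invertible on $\{\hat\nu^T\xi=0\}\times\mathbb C$, because $\hat P$ is irreducible and $\hat\nu^Tg=E>0$. For small $\eta$, system (21) therefore has a solution with $\xi_\omega,\Lambda_\omega=O(\eta^2)$. Multiplying (21) by $\hat\nu^T$ and using (18) and $\Sigma\le56E$, we find

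$$\Lambda_\omega=\Lambda^0_\omega+O(\eta^3),\qquad 0\le\Lambda_\omega^0\triangleq\frac{\alpha\mu+\frac12\hat\nu^Tv_\omega}{E}\le(56+o(1))\eta^2. \tag{22}$$

*(c): The costs.* Let $B_b$ be the closed ball of radius $\eta^{3/2}$ about $\Psi_b$. For each agent $i$, prescribe zero value and gradient at the origin. On each ball $4^qB_b$, for $q=0,1,\dots$, prescribe the value and gradient of the affine function

$$y\mapsto4^q[\sigma_b]_i\,\langle\Lambda\odot\Psi_b,\;y-4^q\Psi_b\rangle.$$

These data are consistent: distinct balls are disjoint, and coinciding balls have equal labels by (19). We verify (16) with $K=225\eta$, writing $d=\|y-y'\|$.

If both points lie in one ball, the left-hand side vanishes.

Suppose that they lie at different scales, or that one is the origin, and let $4^q$ be the larger scale. Then $d\ge4^q/2$. The gradients are $O(\eta^2)d$ and the values are $O(\eta^2)d^2$, so the left-hand side is $O(\eta^2)d^2$.

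For distinct balls at the same scale, we may take $q=0$. Their centres $\Psi,\Psi'$ satisfy $d=(1+o(1))\|\Psi-\Psi'\|$ and $\eta=O(d)$. Since $\Lambda^0$ is real and all coordinates of $\Psi$ and $\Psi'$ have modulus one,

$$\langle\Lambda^0\odot\Psi,\Psi-\Psi'\rangle=\tfrac12\langle\Lambda^0\odot(\Psi-\Psi'),\Psi-\Psi'\rangle=O(\eta^2)d^2,$$

and likewise with $\Psi$ and $\Psi'$ exchanged. Replacing $\Lambda^0$ by $\Lambda$ adds $O(\eta^3)d$. Moving from the centres to $y,y'$ adds $O(\eta^{7/2})$. The first term of (16) is thus $o(\eta)d^2$.

The gradient difference is $O(\eta^2)d$ when the labels are equal. Otherwise it is at most $(224+o(1))\eta d$, by (19) and (22). Hence (16) holds in all cases for small $\eta$.

Let $F_i$ be the extension given by Lemma 3.4, and set

$$J_i(y)=\frac\mu2\|y\|^2-\frac1\alpha\Big(F_i(y)-\frac1m\sum_jF_j(y)\Big).$$

Then $J(y)=\frac\mu2\|y\|^2$ and $\nabla J_i(0)=0$. The Lipschitz constant of $\alpha\nabla J_i$ is at most $\alpha\mu+450\eta\le451\eta\le\alpha L$, so A2.1 holds.

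Put $A_i(y)=P_{ii}y-\alpha\nabla J_i(y)$. Since the entries of each label sum to zero,

$$A_i(y)=(P_{ii}-\alpha\mu)y+[\sigma_b]_i\,\Lambda\odot\Psi_b\qquad\text{on }B_b. \tag{23}$$

Equation (20) now reads

$$z_b=A_i(z_{bi})+\sum_{j\ne i}P_{ij}z_{bj},$$

which is an update of the form (1). Since $0<P_{ii}<1$, for small $\eta$ we have $\alpha\mu<P_{ii}$, and each $A_i$ is a contraction on all of $\mathbb R^n$.

*(d): The schedule.* Let $\Delta=\frac12\eta^{3/2}$. Every point within $\Delta$ of $z_b$ lies in $B_b$. Suppose that for each $b\in\mathcal B$, a message $\tilde z_b$ of agent $i(b)$ is available with $\|\tilde z_b-z_b\|\le\Delta$.

To renew the message for $b$, let $i=i(b)$, $b_0=b$ and $b_{t+1}=b_ti$. Agent $i$ makes $N$ consecutive updates, for $t=N-1,\dots,0$. In update $t$ it reads the messages $\tilde z_{b_tj}$ of its neighbours $j\ne i$.

If the agent starts from $z_{b_N}$, then (23) and induction show that after update $t$ its distance from $z_{b_t}$ is at most

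$$(P_{ii}-\alpha\mu)\Delta+(1-P_{ii})\Delta=(1-\alpha\mu)\Delta.$$

As the $A_i$ are contractions, we can fix one $N$ so large that starting from any other point of norm at most $2$ changes the final value by at most $\alpha\mu\Delta$. The new message is then within $\Delta$ of $z_b$, and the agent's estimate again has norm at most $2$.

A *sweep* renews all messages in a fixed order, reading those of the preceding sweep. Every agent occurs in $\mathcal B$, since $P$ is irreducible. Repeating sweeps therefore gives a periodic schedule with bounded delays that satisfies A2.3.

Take the vectors $z_b$ as initial data, stamped as if produced by a sweep ending at time $0$. Every agent then attains norm at least $\frac12$ in every sweep. Finally, $A_i(4^qy)=4^qA_i(y)$ on the balls $B_b$. The same argument and the same schedule, with initial data $4^qz_b$, give $\limsup_k\|x_i[k]\|\ge4^q/2$ for all $i$. Since $q$ is arbitrary, the proof is complete. ■

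Let $\alpha^*(P,\mu,L)$ be the infimum of the step sizes for which some dimension, some costs satisfying A2.1 and some schedule satisfying A2.3 leave (1) without an ultimate bound independent of the initial data. The two theorems give the following.

*Corollary 3.1:* Under A2.2, if $L/\mu\ge\max\{\kappa_0,\Theta/\Gamma\}$, then

$$\frac12\cdot\frac{\mu}{L^2\Gamma}\le\alpha^*(P,\mu,L)\le2\cdot10^5\cdot\frac{\mu}{L^2\Gamma}.$$

*Remark 3.3:* The spectral gap does not control $\Gamma$. For uniform averaging, $P=\phi$, the gap is $1$ while $\Gamma=\frac m2+6(1-\frac1m)$.

Large self-weights do not remove this effect. Let $P$ be symmetric, with second largest eigenvalue $\lambda_2$. In the formula $G=\int_0^\infty(e^{-t(I-P)}-\phi)\,dt$, the integrand has absolute row sums at most $\min\{2,\sqrt m\,e^{-(1-\lambda_2)t}\}$. Hence

$$\tau_i\le\frac{1+\ln m}{1-\lambda_2}.$$

On the other hand, let $f_j$ be the graph distance from $i$ to $j$. Then $\|(I-P)f\|_\infty\le1$, and (3) gives $\tau_i\ge\bar f$.

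For symmetric networks with bounded degree, $P_{ii}\ge\frac12$ and a gap bounded away from zero, $\Gamma$ therefore has order $\log m$. For sufficiently large $L/\mu$, the critical step size has order $\mu/(L^2\log m)$, whereas (2) has order $\mu/L^2$. $\diamondsuit$

*Remark 3.4:* The dimension in Theorem 3.2 cannot in general be taken to be one. This follows from the monotone iteration argument of [8]. Let $n=1$, let $P$ be symmetric, and assume (2) and $\alpha L\le\min_iP_{ii}$. The synchronous map $\Phi$ then preserves the entrywise order. Since (2) is unaffected by adding linear terms to the costs, all orbits of $\Phi+t\mathbf 1$ are bounded for every real $t$.

The upper limit $u$ of an orbit of $\Phi$ satisfies $\Phi(u)\ge u$, so the orbit of $u$ increases to an equilibrium $\hat x$. For $t>0$, the orbit of $\hat x$ under $\Phi+t\mathbf 1$ increases to some $u'\ge\hat x+t\mathbf 1$ with $\Phi(u')\le u'$. Choose $t$ so that $u'$ dominates the initial data. After $N$ rounds, all live values are dominated by $\Phi^N(u')$, which decreases to an equilibrium. The same argument applies from below.

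At an equilibrium $x$, with $y^*=0$ and $z=x-\bar x\mathbf 1$, we have

$$\mu\sqrt m\,|\bar x|\le L\|z\|,\qquad(1-\|P-\phi\|)\|z\|\le\alpha\|(\nabla J_i(0))_i\|+\alpha L\|x\|.$$

Under (2), these inequalities bound the set of equilibria. Scalar problems thus have a schedule-independent ultimate bound throughout this range of step sizes. $\diamondsuit$

## IV. CONCLUSIONS

Under the cost assumptions of [2], and with positive self-weights, the distributed gradient scheme is practically stable under total asynchrony for the explicit step sizes (8). Each agent has an $O(\alpha)$ ultimate error that does not depend on the delays. For sufficiently ill-conditioned costs in unrestricted dimension, the critical step size equals $\mu/(L^2\Gamma)$ up to a universal factor on every network satisfying A2.2.

We have not optimized that factor or estimated $\kappa_0$. The threshold in a fixed dimension $n\ge2$, and the threshold when messages must be read in the order sent, are not determined here.
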